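\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}

\begin{document}

\title{Comparison of the $\alpha$-mixing and $\tau$-mixing rates\\ of stationary processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast a stationary process on $[0,1]$ must be $\alpha$-mixing in order to be $\tau$-mixing at a given rate. Under the condition $\alpha_k\le e^{-ka_k}$, we prove that the largest possible value of $\tau_k$ is $1/a_k$, up to logarithmic factors and to the replacement of $k$ by $2k$. In particular, geometrical $\alpha$-mixing does not imply $\tau$-mixing, the critical rate for $\tau_k=O(k^{-(1+\theta)})$ is $\alpha_k=\exp(-k^{2+\theta})$, and only doubly exponential rates guarantee geometrical $\tau$-mixing. We also characterize the $\tau$-mixing processes by a single coupling and by an entropy condition. Those with finitely many values are exactly the ones that are isomorphic to a Bernoulli shift.
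\end{abstract}

\section{Introduction}
Let $X=(X_t)_{t\in\Z}$ be a strictly stationary process with values in $[0,1]$. We study the problem of bounding its $\tau$-mixing coefficients by means of its strong mixing coefficients $\alpha_k$. The number $\tau_k$ is the largest cost, per coordinate, of making a finite set of observations taken from time $k$ on independent of the past (see Section 2).

The question comes from adaptive density estimation. For $\beta$-mixing data, Comte \& Merlev\`ede \cite{CM02} obtained the rates of the independent case through Berbee's coupling \cite{Be79}. Lerasle \cite{Le09,Le11} used the coupling of Dedecker \& Prieur \cite{DP05} instead, and obtained these rates when $\tau_k$ decreases like $k^{-(1+\theta)}$ with $\theta>5$. Under geometrical $\alpha$-mixing alone, the bound of \cite{CM02} loses a logarithm. A good bound on $\tau$ in terms of $\alpha$ would remove this loss at once. A remark following Theorem 4.1 of \cite{Le09} notes that the two coefficients are hard to compare, and the matter is left there.

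One direction is classical: the autoregressive chain of Andrews \cite{An84} is geometrically $\tau$-mixing and is not $\alpha$-mixing. In the other direction, $\alpha$ controls the cost of coupling one real variable (Dedecker \& Prieur \cite{DP04}). By discretization, it also controls the cost for a fixed number of variables (Berkes \& Philipp \cite{BP79}, Bradley \cite{Br83}). Dehling \cite{De83} showed that this fails for infinite dimensional variables. Martin \cite{Ma74} proved that a finite valued process with superexponentially decreasing $\alpha_k$ is isomorphic to a Bernoulli shift, and a related result of Strittmatter \cite{St89} is reported in \cite[Section 2.7]{Br05}. It is sometimes stated that the $\tau$-mixing class contains the $\alpha$-mixing one, for example in the introduction of \cite{BGS}, where $\tau_k$ is defined as it is here. We know of no earlier lower bound relating the two rates for real valued stationary processes.

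In this article, we first determine this relation up to logarithmic factors. The relevant quantity turns out to be $k/\log(1/\alpha_k)$. The upper bound is a short discretization argument of the kind just mentioned. Our main result is that this crude bound is essentially attained, even by finitely dependent processes that have a bounded density and whose maximal correlations decrease at the prescribed rate. These processes are built from random linear codes that can be read from the past and not from the future. We then describe the class of $\tau$-mixing processes itself. From this description we obtain a necessary and sufficient condition for a rate of $\alpha$-mixing to imply $\tau$-mixing.

Section 2 contains the definitions. The comparison of the rates is stated in Section 3 and the characterization in Section 4. Section 5 gives the resulting thresholds. The proofs are in Section 6, and auxiliary results are collected in the Appendix.

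\section{Preliminaries}
\subsection{Notation}
All processes are strictly stationary, and the probability space is enlarged whenever independent randomness is needed. We write $X_i^j=(X_i,\dots,X_j)$ and $\F_t=\sigma(X_i,\,i\le t)$, and we denote the shift by $S$. Intervals of times are intervals of integers. For a vector $y$ of length $l$, let $|y|_l=\sum_i|y_i|$ and let $\|y\|_0$ be its number of nonzero coordinates. For $x\in[0,1]$, let $[x]_N=\lfloor 2^Nx\rfloor$. For a prime $q$, the field $\Fq$ is identified with $\{0,\dots,q-1\}$. Shannon's entropy is denoted by $H$, and $I(\M;\xi)=H(\xi)-H(\xi|\M)$ for a finite valued $\xi$.

\subsection{Measures of dependence}
\subsubsection{Definitions and assumptions}
For two $\sigma$-algebras $\M$ and $\M'$, let
\[
\alpha(\M,\M')=\sup_{A\in\M,\,B\in\M'}|\p(A\cap B)-\p(A)\p(B)|,\qquad
\rho(\M,\M')=\sup_{f\in L^2(\M),\,g\in L^2(\M')}|\mathrm{Corr}(f,g)|.
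\]
Let $\alpha_k$ and $\rho_k$ be their values for $\M=\F_0$ and $\M'=\sigma(X_i,\,i\ge k)$. We have $\alpha_k\le\rho_k$. For a random vector $Y$ in $[0,1]^l$, let
\[
\tau(\M,Y)=\E\Big(\sup_f\big|\p_{Y|\M}(f)-\p_Y(f)\big|\Big),
\]
where $f$ ranges over the functions that are $1$-Lipschitz for $|\cdot|_l$. Following \cite{DP05,Le09}, we set
\[
\tau_{k,r}=\max_{1\le l\le r}\frac1l\sup_{k\le i_1<\dots<i_l}\tau\big(\F_0,(X_{i_1},\dots,X_{i_l})\big),
\qquad \tau_k=\tau_{k,\infty}=\sup_{r\ge1}\tau_{k,r}.
\]
The process is $\tau$-mixing when $\tau_k\to0$. We say that it is

\smallskip
\noindent{\bf [AR]} arithmetically $\tau$-mixing with rate $\theta>0$ when $\tau_k=O(k^{-(1+\theta)})$,

\noindent{\bf [GEO]} geometrically $\tau$-mixing when $\tau_k=O(e^{-\theta k})$ for some $\theta>0$.

\smallskip
Throughout, $a=(a_k)_{k\ge2}$ is a nondecreasing sequence of real numbers with $a_2\ge3$. We denote by $\PP(a)$ the class of processes with values in $[0,1]$ such that
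\[
\alpha_k\le e^{-ka_k}\qquad\text{for all }k\ge2.
\]
Bounded sequences $a$ correspond to geometrical $\alpha$-mixing.

Finally, $X$ is called \emph{Bernoulli} when it is isomorphic to an i.i.d.\ sequence. This means that there are Borel maps $f,g$ such that the variables $B_t=g(S^tX)$ are i.i.d.\ with values in $[0,1]$ and $X_t=f(S^tB)$ almost surely.

\subsubsection{Properties}
{\bf Coupling.} By Dedecker \& Prieur \cite[Section 7.1]{DP05},
\begin{equation}\label{coup}
\tau(\M,Y)=\min\big\{\E|Y-Y^*|_l:\ Y^*\text{ has the law of }Y\text{ and is independent of }\M\big\}.
\end{equation}
Let $\xi$ be finite valued and let $U$ be uniform and independent of $\M\vee\sigma(\xi)$. Berbee's lemma \cite{Be79} and Pinsker's inequality give a variable $\xi^*$ that is $\M\vee\sigma(\xi,U)$-measurable, has the law of $\xi$, is independent of $\M$, and satisfies
\begin{equation}\label{berbee}
\p(\xi\ne\xi^*)\le\sqrt{I(\M;\xi)/2}.
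\end{equation}
{\bf Tensorization.} If the $\sigma$-algebras $\M_j\vee\M_j'$, $j\ge1$, are independent, the theorem of Cs\'aki and Fischer (see \cite[Section 5]{Br05}) states that
\begin{equation}\label{tens}
\rho\Big(\bigvee_j\M_j,\bigvee_j\M_j'\Big)=\sup_j\rho(\M_j,\M_j').
\end{equation}
{\bf Discretization.} For all integers $1\le i_1<\dots<i_l$, $0\le u<l$ and $N\ge1$,
\begin{equation}\label{disc}
\frac1l\,\tau\big(\F_0,(X_{i_1},\dots,X_{i_l})\big)\le\frac ul+\frac1N+N^l\alpha_{i_1+u}.
\end{equation}
The proof of (\ref{disc}) is given in the Appendix.

\section{Results for $\alpha$-mixing processes}
\begin{theo}\label{main}
There is an absolute constant $c>0$ such that, for every sequence $a$ as above and every $k\ge2$,
\begin{equation}\label{one}
\frac{c}{a_{2k}\log a_{2k}}\ \le\ \sup_{X\in\PP(a)}\tau_k\ \le\ \frac{4\log a_k}{a_k}.
\end{equation}
More generally, for every $r\in\N^*\cup\{\infty\}$,
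\begin{equation}\label{two}
\frac{c}{a_{2k}\log a_{2k}}\exp\Big(-\frac{96\,ka_{2k}}r\Big)\ \le\ \sup_{X\in\PP(a)}\tau_{k,r}\ \le\
\min\Big\{\frac{4\log a_k}{a_k},\ 3\exp\Big(-\frac{ka_k}{r+1}\Big)\Big\}.
\end{equation}
Each lower bound is achieved by a process that has a marginal density bounded by $2$ and satisfies $\rho_j\le e^{-ja_j}$ for $j\ge2$ and $\rho_j=0$ for $j>2k$.
\end{theo}

\noindent{\bf Remark:} For one coordinate, $\tau_{k,1}\le2\alpha_k$ (see \cite{DP04}). Inequality (\ref{two}) describes how this bound deteriorates as $r$ grows. The worst case behaves like a power of $\alpha_k^{1/r}$ until $r$ is about $\log(1/\alpha_k)$, and then it stabilizes near $k/\log(1/\alpha_k)$.

\medskip
\noindent{\bf Remark:} When $a_{2k}=O(a_k)$, the two sides of (\ref{one}) differ by a factor of order $(\log a_k)^2$. We have not closed this gap. Its only effect on the results of Section 5 is to leave the case $\gamma=2+\theta$ of Proposition \ref{rates} undecided.

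\medskip
The extremal process in Theorem \ref{main} depends on $k$. A single process does almost as badly at infinitely many lags.

\begin{theo}\label{single}
Let $\mathcal K$ be an infinite set of integers $k\ge2$ and let $\epsilon_k\to0$. There is a process in $\PP(a)$, with a marginal density bounded by $2$, such that
\[
\tau_k\ge\frac{\epsilon_k}{a_{2k}\log a_{2k}}\qquad\text{for infinitely many }k\in\mathcal K.
\]
\end{theo}

At geometrical rates, $\tau$-mixing itself can fail.

\begin{prop}\label{markov}
Let $\theta>0$ and $N\ge2$.
\begin{enumerate}
\item There is a Markov chain with uniform marginal law such that $\rho_k\le e^{-\theta k}$ for all $k\ge1$ and $\inf_kk^{-1}\tau(\sigma(X_0),X_{k+1}^{2k})>0$.
\item There is a process, any $N$ coordinates of which are independent and uniform, such that $\rho_k=O(e^{-\theta k})$ and $\inf_k\tau_{k,k}>0$.
\end{enumerate}
\end{prop}

\noindent{\bf Remark:} The proofs of \cite{Le09} only couple blocks of length $k$ separated by gaps of length $k$. Item 1 shows that even this coupling may be impossible under geometrical $\alpha$-mixing. Item 2 shows that no regularity assumption on the joint densities of a fixed number of observations restores it. These are statements about the coupling method; they do not bound the risk of an estimator from below.

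\section{Results for $\tau$-mixing sequences}
The definition of $\tau_k$ involves all finite sets of future times, and a different coupling is allowed for each of them. The next result shows that, when no rate is required, it is enough to consider intervals, and one coupling serves for all sets.

\begin{theo}\label{char}
For a process $X$ with values in $[0,1]$, the following are equivalent.
\begin{enumerate}
\item[(i)] $X$ is $\tau$-mixing.
\item[(ii)] $\liminf_{n\to\infty}n^{-1}\tau(\F_0,X_1^n)=0$.
\item[(iii)] $X$ is Bernoulli and, for every $N$, $I(\F_0;([X_1]_N,\dots,[X_n]_N))=o(n)$.
\item[(iv)] There is a process $X^*$, distributed as $X$ and independent of $\F_0$, such that $\E|X_t-X_t^*|\to0$ as $t\to+\infty$.
\end{enumerate}
\end{theo}

\begin{coro}\label{finite}
A process with finitely many values is $\tau$-mixing if and only if it is Bernoulli. In particular, for such processes, $\tau$-mixing is invariant under time reversal, and it holds for every stationary two-sided function of an i.i.d.\ sequence.
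\end{coro}

\noindent{\bf Remark:} Condition (ii) is a form of Ornstein's very weak Bernoulli property, which Eberlein \cite{Eb83} studied for metric state spaces. That it implies the Bernoulli property is a consequence of Ornstein's theory. The point of Theorem \ref{char} is the way back, from this averaged condition to (iv).

\medskip
\noindent{\bf Remark:} The entropy condition cannot be removed from (iii). The process $X_{t+1}=2X_t \bmod 1$ with uniform marginal law, which is Andrews' chain reversed in time, is Bernoulli and its future is $\F_0$-measurable. By Corollary \ref{finite}, asking whether a finite valued $\alpha$-mixing process is $\tau$-mixing amounts to a question of Ornstein \cite[Question 4]{Br05}. We do not address that question.

\section{Critical rates}
Theorem \ref{char} and Proposition \ref{markov} identify exactly the rates that imply $\tau$-mixing. No regularity of the rate is assumed.

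\begin{prop}\label{qual}
Let $(\omega_k)_{k\ge1}$ be positive numbers. All the processes with values in $[0,1]$ that satisfy $\alpha_k\le\omega_k$ for every $k$ are $\tau$-mixing if and only if $\liminf_k\omega_k^{1/k}=0$.
\end{prop}

Theorems \ref{main} and \ref{single} give the thresholds for the usual rates.

\begin{prop}\label{rates}
\begin{enumerate}
\item Let $\theta,\gamma>0$. The condition ``$\alpha_k\le\exp(-k^{\gamma})$ for all large $k$'' implies {\bf[AR]} with rate $\theta$ if $\gamma>2+\theta$. It does not if $\gamma<2+\theta$.
\item All the processes in $\PP(a)$ satisfy {\bf[GEO]} if and only if $\liminf_kk^{-1}\log a_k>0$.
\item We have $\sup_{X\in\PP(a)}\tau_{k,k}=O(k^{-\delta})$ for some $\delta>0$ if and only if $\liminf_ka_k/\log k>0$.
\end{enumerate}
\end{prop}

\noindent{\bf Remark:} Both propositions remain true for processes with a marginal density bounded by $2$, since all our counterexamples have one. For the condition $\theta>5$ of \cite{Le09,Le11}, the critical rate of strong mixing is $\exp(-k^7)$.

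\section{Proofs}
\subsection{Proofs of the results on critical rates}
\begin{proof}[Proof of Proposition \ref{qual}]
If $\liminf\omega_k^{1/k}>0$, there is $\theta>0$ such that $\omega_k\ge e^{-\theta k}$ for all $k$. The chain of Proposition \ref{markov} is then a counterexample. Conversely, (\ref{disc}) with $l=Nk$ and $u=k-1$ gives
\[
\frac1{Nk}\tau(\F_0,X_1^{Nk})\le\frac2N+\big(N^N\omega_k^{1/k}\big)^k.
\]
If $\liminf\omega_k^{1/k}=0$, the lower limit in Theorem \ref{char}(ii) is at most $2/N$ for every $N$. Hence $X$ is $\tau$-mixing.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rates}]
1. If $\gamma>2+\theta$, Claim 1 below, applied with $A=k^{\gamma-1}$, gives $\tau_k=O(k^{1-\gamma}\log k)$. If $\gamma<2+\theta$, choose $\gamma'\in(\max(\gamma,1),2+\theta)$ and apply Theorem \ref{single} with $a_k=3k^{\gamma'-1}$ and $\epsilon_k=1/\log k$.

2. The condition is sufficient by (\ref{one}). If it fails, then, since $a$ is nondecreasing, $\log a_{2k}=o(k)$ along an infinite set $\mathcal K$. Theorem \ref{single} with $\epsilon_k=1/k$ gives a process such that $\limsup_k\tau_k^{1/k}=1$.

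3. By (\ref{two}), the supremum lies between $ce^{-98a_{2k}}$ and $3e^{-a_k/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Claim 1 gives the upper bounds. Both lower bounds rest on the same principle. Given the past, a block of future observations is confined to a small set, which makes coupling expensive. This set varies so much with the past that no fixed function of the future can be predicted. For $r\le16k$, the set consists of the paths of a randomly labelled tree (Claim 2). For $r>16k$, it is a coset of a random linear code (Claims 3 to 5).

\medskip
\noindent{\bf Claim 1:} {\it Let $k\ge2$ and $A\ge3$, and assume that $\alpha_j\le e^{-jA}$ for all $j\ge k$. Then $\tau_k\le4A^{-1}\log A$ and $\tau_{k,r}\le3e^{-kA/(r+1)}$.}

\begin{proof}[Proof of Claim 1]
Apply (\ref{disc}) with $N=\lceil A\rceil$ and $u=\lfloor l\log N/A\rfloor<l$. Then $N^l\alpha_{k+u}\le e^{-(k-1)A}\le1/A$, so that $\tau_k\le(\log(A+1)+2)/A\le4A^{-1}\log A$. For the second bound, let $x=e^{kA/(r+1)}$ and take $u=0$ and $N=\lfloor x\rfloor\ge x/2$. For $l\le r$, the right side of (\ref{disc}) is at most $2/x+x^rx^{-(r+1)}$.
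\end{proof}

\noindent{\bf Claim 2:} {\it Let $d\ge2$ and $p\ge1$ be integers and let $n\in\N^*\cup\{\infty\}$. There is a Markov chain $X$ with uniform marginal law such that $\rho_j\le d^{-j/2}$ for $j\ge1$, $\rho_j=0$ for $j>n$, and}
\[
\frac1r\tau\big(\sigma(X_0),X_{k+1}^{k+r}\big)\ge\frac1{2e}d^{-2k/r}-2^{1-p}\qquad\text{\it whenever }r\le k\le n/2.
\]

\begin{proof}[Proof of Claim 2]
The chain is a stationary relative of the split-word processes of Vershik and Smorodinsky (see \cite{Sm98}). A state is a family $Y_t=(Y_t(w))$ of labels in $[0,1]$, indexed by the finite words $w$ on $\{1,\dots,d\}$ of length $|w|\le n$. At each step, we draw a uniform letter $\varepsilon_{t+1}$ and set $Y_{t+1}(w)=Y_t(\varepsilon_{t+1}w)$ for $|w|<n$. If $n$ is finite, the words of length $n$ receive fresh independent uniform labels. The law under which all labels are independent and uniform is invariant, and we take the corresponding stationary chain.

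If $j>n$, then $Y_j$ is independent of $Y_0$. Let $j\le n$ and let $f$ be centered and square integrable. Let $\tilde f$ be the conditional expectation of $f$ given the labels of the words of length at most $n-j$. Then
\[
\E(f(Y_j)|Y_0)=d^{-j}\sum_{|v|=j}\tilde f\big((Y_0(vw))_{|w|\le n-j}\big).
\]
The $d^j$ terms are independent and centered, so this variable has norm at most $d^{-j/2}\|f\|_2$. By the Markov property, $\rho_j\le d^{-j/2}$.

Let $L_t=Y_t(\emptyset)$ be the label of the root. Let $X_t$ be the number whose first $p$ binary digits are those of $L_t$ and whose other digits list, in a fixed order, all the remaining digits of all the labels of $Y_t$. Then $X_t$ is uniform, $X_t$ and $Y_t$ determine each other almost surely, and $|X_t-L_t|\le2^{-p}$.

For $0\le t\le n$, we have $L_t=Y_0(\varepsilon_1\cdots\varepsilon_t)$. Hence $L=L_{k+1}^{k+r}$ is uniform on $[0,1]^r$, and it belongs to a $\sigma(X_0)$-measurable set of at most $d^{2k}$ points. A copy of $X_{k+1}^{k+r}$ independent of $X_0$ determines a copy $L^*$ of $L$ independent of $X_0$. Lemma \ref{far}(a), applied given $X_0$, yields $\E|L-L^*|_r\ge rd^{-2k/r}/(2e)$. We conclude by (\ref{coup}).
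\end{proof}

Until the conclusion of the proof, we fix a prime $q\ge5$ and integers $k\ge1$ and $m\ge8$, and we set
\[
K=2k,\qquad l=Km.
\]
We shall impose $K$ linear equations on a block of $l$ symbols. The $j$-th equation involves only the first $jm$ symbols. We want the erasure of any $n$ consecutive symbols to hide the next $n$ equations to be completed. For $0\le t<l$, let $j(t)=\lfloor t/m\rfloor+1$. For a $K\times l$ matrix $M$ and $1\le n\le K-j(t)+1$, let $\Delta(t,n)$ be the minor of $M$ with rows $j(t),\dots,j(t)+n-1$ and columns $t+1,\dots,t+n$. Nonvanishing conditions on minors of this kind are familiar from convolutional codes \cite{GRS06}.

\medskip
\noindent{\bf Claim 3:} {\it There is a random $K\times l$ matrix $M$ over $\Fq$ with the following properties.
\begin{enumerate}
\item $M_{j,i}=0$ for $i>jm$.
\item All the minors $\Delta(t,n)$ are nonzero. In particular, $M$ has rank $K$.
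\item Order the entries row by row, from left to right. Given the previous entries, an entry $M_{j,i}$ with $i\le jm$ takes any prescribed value with probability at most $q^{-2/3}$.
\end{enumerate}}

\begin{proof}[Proof of Claim 3]
The last entry of $\Delta(t,n)$ is at position $(j,i)=(j(t)+n-1,\,t+n)$. Since $t<j(t)m$, we have $i\le jm$. Moreover, $t-j(t)=i-j-1$, and the map $t\mapsto t-j(t)$ takes each value at most twice. Thus each position is the last entry of at most two minors.

We draw the entries with $i\le jm$ in order. The minor $\Delta(t,n)$ is an affine function of its last entry, with slope $\Delta(t,n-1)$, where $\Delta(t,0)=1$. By induction, this slope is nonzero. At most two values of the current entry are therefore forbidden, and we choose it uniformly among the others. Finally, $q-2\ge q^{2/3}$ for $q\ge5$.
\end{proof}

We now define the process. Let $(W_t,V_t)_{t\in\Z}$ be i.i.d.\ and uniform on $[0,1)^2$. A time $T$ is \emph{active} if $W_T<1/l$ and $W_t\ge1/l$ for $T-l\le t<T$. To an active time, we attach
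\[
\text{the zone }Z_T=[T-l,T],\qquad\text{the block }D_T=[T+1,T+l],\qquad\text{the key }\sum_{t\in Z_T}V_t\bmod1.
\]
Two active times differ by more than $l$. Hence the zones are pairwise disjoint, and so are the blocks.

Fix a Borel map that sends the uniform law on $[0,1)$ to the law of $(M,y)$, where $M$ is as in Claim 3 and $y$ is uniform on $\Fq^K$ and independent of $M$. Let $(M_T,y_T)$ be the image of the key of $T$ under this map. Given $(W,V)$, draw independently the vectors $(\xi_t)_{t\in D_T}$, uniformly on $\{x\in\Fq^l:M_Tx=y_T\}$, and the symbols $\xi_t$ outside the blocks, uniformly on $\Fq$. The process
\[
Y_t=(\xi_t,W_t,V_t)
\]
is stationary. In Claims 4 and 5, $\F_0$ and $\rho_j$ refer to $Y$. Conditionally on $W$, the following facts hold.
\begin{enumerate}
\item[(F1)] The families $((V_t)_{t\in Z_T},(\xi_t)_{t\in D_T})$ for active $T$, the $V_t$ outside the zones, and the $\xi_t$ outside the blocks are mutually independent.
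\item[(F2)] The vector $(\xi_t)_{t\in D_T}$ is uniform on $\Fq^l$ and independent of $M_T$. Indeed, $M_T$ has rank $K$, and $y_T$ is uniform given $M_T$.
\item[(F3)] If one $V_t$ with $t\in Z_T$ is removed from the family of $T$, its other members are independent and uniform. Indeed, the key is independent of the remaining $V_t$, and (F2) applies.
\end{enumerate}
Since $Z_T\cap D_T=\emptyset$, (F1) and (F2) show that $Y_0$ is uniform on $\Fq\times[0,1)^2$.

\medskip
\noindent{\bf Claim 4:} {\it We have $\rho_j\le q^{-jm/12}$ for $j\ge2$ and $\rho_j=0$ for $j>2k$.}

\begin{proof}[Proof of Claim 4]
Let $g=j-1\ge1$, $G=[1,g]$ and $\eta=\xi_{g+1}^{g+l}$.

{\it Reduction to $\eta$.} The zone of an active time $T\in[1,g+l]$ meets $G$. By (F1) and (F3), we can declare all these times inactive without changing the law of $(Y_t)_{t\notin G}$, and we do so. Two kinds of active times remain. Those with $T\le0$ are determined by $(W_t)_{t\le0}$; their zones lie in $(-\infty,0]$ and their blocks in $(-\infty,l]$. Those with $T>g+l$ are determined by $(W_t)_{t>g}$; their zones lie in $(g,\infty)$ and their blocks in $(g+l,\infty)$. It follows that
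\[
\zeta=\big((W_t,V_t)_{t>g},\ (\xi_t)_{t>g+l}\big)
\]
is independent of $\F_0\vee\sigma(\eta)$. Since $\sigma(Y_t,\,t>g)=\sigma(\eta,\zeta)$, (\ref{tens}) gives $\rho_{g+1}=\rho(\F_0,\sigma(\eta))$.

{\it Fourier expansion.} We define a random subspace $C$ of $\Fq^{[g+1,g+l]}$. If no time in $(-l,0]$ is active, let $C=\{0\}$. Otherwise, there is exactly one such time $T=-t$. Write $M=M_T$ and regard its rows as functions on $D_T$, extended by zero. Then $C$ consists of the restrictions to $[g+1,g+l]$ of those linear combinations of rows that vanish on $G$.

Given $\F_0$, the symbols of $D_T$ at positive times are uniform on the solutions of $Mx=y_T$ in which the first $t$ coordinates are fixed. The other symbols of $[1,g+l]$ are independent and uniform. Therefore $v\cdot\eta$ is known given $\F_0$ when $v\in C$, and it is conditionally uniform when $v\notin C$. For the characters $\chi_v(x)=\exp(2\pi\mathrm i\,v\cdot x/q)$, this reads
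\[
\E(\chi_v(\eta)|\F_0)=\chi_v(\eta)\mathbf 1_{v\in C}.
\]
By (F1) and (F2), $\eta$ is uniform and independent of $C$. Hence, for $f=\sum_{v\ne0}\hat f(v)\chi_v$,
\[
\E\big|\E(f(\eta)|\F_0)\big|^2=\sum_{v\ne0}|\hat f(v)|^2\,\p(v\in C).
\]
Thus $\rho_{g+1}^2\le\max_{v\ne0}\p(v\in C)$.

{\it Probability that $v\in C$.} Fix $v\ne0$ and set $v_1=\dots=v_g=0$. Condition on $W$ and assume that $T=-t$ is active, with $0\le t<l$. The rows of index less than $j(t)$ vanish on the columns $i>t$. So, if $v\in C$, there are $n\le K-j(t)+1$ and $c\in\Fq^n$ with $c_n\ne0$ such that
\begin{equation}\label{rel}
\sum_{u=1}^nc_uM_{j(t)+u-1,\,i}=v_{i-t}\qquad\text{for }t<i\le l.
\end{equation}
If $n\le g$, the first $n$ of these equations contradict $\Delta(t,n)\ne0$. Hence $g<n\le K$. In particular, $C=\{0\}$ when $g\ge K$, which proves the second assertion.

Fix $n$ and $c$, and let $J=j(t)+n-1$. Equation (\ref{rel}) prescribes the entries $M_{J,i}$, $t<i\le Jm$, in terms of the previous rows. There are more than $(n-1)m$ such entries. We use Claim 3 and sum over $c$ and over $s=n-1\ge g$. Since $n\le2s$ and $m\ge8$,
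\[
\p(v\in C)\le\sum_{s\ge g}q^{2s-2sm/3}\le q^{-gm/3}\sum_{s\ge1}q^{-2s/3}\le q^{-gm/3}.
\]
Therefore $\rho_{g+1}\le q^{-gm/6}\le q^{-(g+1)m/12}$.
\end{proof}

\noindent{\bf Claim 5:} {\it Let $\eta=\xi_{k+1}^{k+l}$. If $\eta^*$ has the law of $\eta$ and is independent of $\F_0$, then}
\[
\frac1l\,\E\|\eta-\eta^*\|_0\ge\frac1{384\,m\log m}.
\]

\begin{proof}[Proof of Claim 5]
We use the notation of the previous proof with $g=k$. Let $E\in\F_0$ be the event that $-t$ is active for some $0\le t<l/4$. At most one such time can be active, so
\[
\p(E)\ge\frac l4\cdot\frac1l\Big(1-\frac1l\Big)^l\ge\frac1{16}.
\]
On $E$, the rows $j(t),\dots,K$ of $M$, restricted to the columns $i>t$, are linearly independent by Claim 3. Their number is $K-\lfloor t/m\rfloor>3k/2$. Vanishing on $G$ imposes $k$ linear conditions, so $R=\dim C>k/2$. The vector $\eta$ belongs to an $\F_0$-measurable affine subspace of codimension $R$, whereas $\eta^*$ is uniform given $\F_0$. Lemma \ref{far}(b) with $z=1/(8qm)$ gives, on $E$,
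\[
\E\big(\|\eta-\eta^*\|_0\,\big|\,\F_0\big)\ge\frac{(k/2)\log q-k/4}{\log(8qm)}\ge\frac{(k/4)\log q}{3\log q\,\log m}=\frac k{12\log m}.
\]
The claim follows since $l=2km$.
\end{proof}

\noindent{\bf Conclusion of the proof:} Inequality (\ref{one}) is the case $r=\infty$ of (\ref{two}). The upper bound in (\ref{two}) is Claim 1 with $A=a_k$. For the lower bound, let $A=a_{2k}$. A process such that $\rho_j\le e^{-jA}$ for $2\le j\le2k$ and $\rho_j=0$ for $j>2k$ satisfies $\rho_j\le e^{-ja_j}$ for all $j\ge2$.

Assume first that $r\le16k$, and let $r'=\min(r,k)\ge r/16$. Apply Claim 2 with $n=2k$, $d=\lceil e^{2A}\rceil\le e^{3A}$ and $p$ large. Since $2e<6$,
\[
\tau_{k,r}\ge\tau_{k,r'}\ge\tfrac16d^{-2k/r'}\ge\tfrac16e^{-96kA/r}.
\]

Assume now that $16k<r\le\infty$, and let $m=\min(\lfloor r/(2k)\rfloor,\lceil3A\rceil)$. Then $8\le m\le4A$, $l\le r$, and $12A/m\le4+48kA/r$. By Bertrand's postulate, there is a prime $q$ between $e^{12A/m}\ge e^3$ and $2e^{12A/m}$. Claim 4 gives the required bounds on $\rho_j$. Encode $(W_t,V_t)$ as one uniform variable $U_t$ by interleaving digits, and set
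\[
X_t=\frac{2\xi_t+U_t}{2q}.
\]
Then $X_t$ and $Y_t$ determine each other almost surely, and $X_t$ has a density bounded by $2$. Two values of $X_t$ with different symbols $\xi_t$ are at distance at least $1/(2q)$. By (\ref{coup}) and Claim 5,
\[
\tau_{k,r}\ge\frac1{768\,q\,m\log m}.
\]
It remains to use $q\le2e^{4+48kA/r}$ and $m\log m\le12A\log A$. \hfill$\square$

\subsection{Proofs of Theorem \ref{single} and Proposition \ref{markov}}
\begin{proof}[Proof of Theorem \ref{single}]
Let $q=59>e^4$. Choose an increasing sequence $(k_j)_{j\ge1}$ in $\mathcal K$ such that $\epsilon_{k_j}\le10^{-5}(2q)^{-2j}$, and let $m_j=\lceil3a_{2k_j}\rceil$. Let $Y^{(j)}=(\xi^{(j)},W^{(j)},V^{(j)})$ be independent processes built as above with parameters $(q,k_j,m_j)$. By Claim 4, each of them satisfies $\rho_i\le e^{-ia_i}$ for $i\ge2$. By (\ref{tens}), so does the joint process.

We encode its value at time $t$ as a sequence $(x_i)_{i\ge1}$ of digits in base $q$. We put $x_{2j-1}=\xi_t^{(j)}$, and we fill the even places, in a fixed order, with the digits of all the $W_t^{(j)}$ and $V_t^{(j)}$. The $x_i$ are independent and uniform. Let
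\[
X_t=\frac{u(x)+v(x)}2\in[0,1],\qquad u(x)=\sum_{i\ge1}x_iq^{-i},\qquad v(x)=\sum_{i\ge1}x_i(2q)^{-i}.
\]
Suppose that two sequences $x,x'$ first differ at place $i$, with $x_i>x_i'$. Then $u(x)\ge u(x')$ and
\[
v(x)-v(x')\ge(2q)^{-i}\Big(1-\frac{q-1}{2q-1}\Big)\ge\frac12(2q)^{-i}.
\]
This has three consequences. First, the encoding is one-to-one, so $X$ has the same past as the joint process and belongs to $\PP(a)$. Second, the distance between two encodings is at least $|u(x)-u(x')|/2$. As $u(x)$ is uniform, $X_t$ has a density bounded by $2$. Third, two encodings with different symbols $\xi^{(j)}$ are at distance at least $(2q)^{-2j}/4$. By (\ref{coup}) and Claim 5,
\[
\tau_{k_j}\ge\frac{(2q)^{-2j}}{4\cdot384\,m_j\log m_j}\ge\frac{\epsilon_{k_j}}{a_{2k_j}\log a_{2k_j}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{markov}]
Item 1 is Claim 2 with $n=\infty$, $d\ge e^{2\theta}$, $r=k$ and $p$ large.

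For item 2, we start from this chain, whose root labels $L_t$ are i.i.d. Let $(U_{t,i})_{t\in\Z,\,1\le i\le N}$ be i.i.d.\ uniform variables independent of $X$, and let $U_{t,0}=X_t-\sum_{i=1}^NU_{t,i}\bmod1$. Let $X'_t$ list the binary digits of
\[
(L_t,\ U_{t,0},\ U_{t-1,1},\dots,U_{t-N,N})
\]
in a fixed order that begins with the first $p'$ digits of $L_t$.

For each $s$, any $N$ coordinates of $X'$ involve at most $N$ of the $N+1$ variables $U_{s,i}$. Given $X$, the variables $U_{s,i}$ involved are therefore independent and uniform. Since the $L_t$ are i.i.d.\ and uniform, so are these $N$ coordinates. By (\ref{tens}), $\rho_k(X')\le\rho_{k-N}(X)$ for $k>N$.

Finally, the past of $X'$ determines $X_{-N}$. It thus confines $L_{k+1}^{2k}$ to a set of at most $d^{2k+N}\le d^{(N+2)k}$ points. As in Claim 2, we obtain $\tau_{k,k}(X')\ge d^{-(N+2)}/(2e)-2^{1-p'}$, which is positive for $p'$ large.
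\end{proof}

\subsection{Proof of Theorem \ref{char}}
By (\ref{coup}), (iv) implies (i). Freezing the first $k-1$ coordinates at $1/2$ gives $\tau(\F_0,X_1^n)\le k+n\tau_k$, so (i) implies (ii). The two other implications are divided into three claims.

\medskip
\noindent{\bf Claim 1:} {\it (ii) implies (iii).}

\begin{proof}[Proof of Claim 1]
Fix $N$ and let $\xi_t=[X_t]_N$. Let $(X_1^*,\dots,X_n^*)$ achieve the minimum in (\ref{coup}) for $\F_0$ and $X_1^n$, and let $\xi_t^*=[X_t^*]_N$. Set $O_\epsilon=\bigcup_i(i2^{-N}-\epsilon,\,i2^{-N})$. If $\xi_t\ne\xi_t^*$ and $|X_t-X_t^*|<\epsilon$, the smaller of $X_t$ and $X_t^*$ lies in $O_\epsilon$. Hence
\[
e_n:=\frac1n\sum_{t=1}^n\p(\xi_t\ne\xi_t^*)\le2\,\p(X_0\in O_\epsilon)+\frac{\tau(\F_0,X_1^n)}{n\epsilon}.
\]
The sets $O_\epsilon$ decrease to $\emptyset$ as $\epsilon\to0$, so $\liminf e_n=0$. By Theorem \ref{orn}(a), $\xi$ is Bernoulli. As $N$ is arbitrary, $X$ is Bernoulli by Theorem \ref{orn}(b).

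Since $\xi^*$ is independent of $\F_0$, we have $I(\F_0;\xi_1^n)\le\sum_{t=1}^nH(\xi_t|\xi_t^*)$. Fano's inequality and concavity then give $\liminf n^{-1}I(\F_0;\xi_1^n)=0$. Moreover,
\[
I(\F_0;\xi_1^n)=\sum_{t=1}^n\big(H(\xi_t|\xi_1^{t-1})-H(\xi_t|\F_0,\xi_1^{t-1})\big).
\]
By stationarity, the first entropy is nonincreasing in $t$. The second is nondecreasing, because $\F_0\vee\sigma(\xi_1)\subset\F_1$. Thus $n^{-1}I(\F_0;\xi_1^n)$ converges, and its limit is $0$.
\end{proof}

From now on we assume (iii). Let $B$ be an i.i.d.\ sequence such that $B_t=g(S^tX)$ and $X_t=f(S^tB)$.

\medskip
\noindent{\bf Claim 2:} {\it Fix $N$ and let $b_t=[B_t]_N$. Then $\delta_N(n):=I(\F_0\vee\sigma(b_1^{n-1});b_n)$ tends to $0$ as $n\to\infty$.}

\begin{proof}[Proof of Claim 2]
Let $\epsilon>0$. Since $b_0$ is a function of $X$, martingale convergence gives $N'$ and $L$ such that $H(b_0|\xi_{-L}^L)\le\epsilon$, where $\xi_t=[X_t]_{N'}$. Hence $H(b_{1-n}^0|\F_0)$ and $H(b_1^n|\xi_1^n)$ are both at most $n\epsilon+O(1)$. It follows that
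\[
J_n:=I\big(\F_0\vee\sigma(b_{1-n}^0);b_1^n\big)\le I(\F_0;\xi_1^n)+H(b_1^n|\xi_1^n)+H(b_{1-n}^0|\F_0)\le2n\epsilon+o(n).
\]
So $J_n=o(n)$. On the other hand, the $b_t$ are i.i.d., and the chain rule gives
\[
J_n=\sum_{u=1}^n\big(H(b_0)-H(b_u|\F_0,b_{1-n}^{u-1})\big).
\]
Shifting time by $n-u$, we get
\[
H(b_u|\F_0,b_{1-n}^{u-1})=H(b_n|\F_{n-u},b_{1-u}^{n-1})\le H(b_n|\F_0,b_1^{n-1}).
\]
Each term of the sum is thus at least $\delta_N(n)$, and $\delta_N(n)\le J_n/n$.
\end{proof}

\noindent{\bf Claim 3:} {\it There is a copy $B^*$ of $B$, independent of $\F_0$, such that $\p([B_t]_N\ne[B_t^*]_N)\to0$ as $t\to+\infty$, for every $N$.}

\begin{proof}[Proof of Claim 3]
We couple one coordinate at a time, as in Marton \cite{Ma86}. By Claim 2, there is a nondecreasing sequence $N(t)\to\infty$ such that $\delta_{N(t)}(t)\to0$. Let $c_t=[B_t]_{N(t)}$, let $(U_t)_{t\ge1}$ be i.i.d.\ uniform variables independent of $X$, and let
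\[
\M_t=\F_0\vee\sigma(c_s,U_s,\ 1\le s<t).
\]
For $s<t$, the variable $c_s$ is a function of $[B_s]_{N(t)}$. Hence $I(\M_t;c_t)\le\delta_{N(t)}(t)$. Let $c_t^*$ be given by (\ref{berbee}) for $\M_t$, $c_t$ and $U_t$. It is independent of $\M_t$ and measurable with respect to $\M_{t+1}$. So the sequence $(c_t^*)_{t\ge1}$ has the law of $(c_t)_{t\ge1}$ and is independent of $\F_0$, and $\p(c_t\ne c_t^*)\to0$.

Using fresh randomness, draw $B_t^*$ from the law of $B_0$ given $[B_0]_{N(t)}=c_t^*$ when $t\ge1$, and from the law of $B_0$ when $t\le0$. This sequence has the required properties.
\end{proof}

\noindent{\bf Conclusion of the proof:} The process $X_t^*=f(S^tB^*)$ has the law of $X$ and is independent of $\F_0$. Given $\epsilon>0$, approximate $f(B)$ within $\epsilon$ in $L^1$ by a function of $([B_s]_N)_{|s|\le L}$ with values in $[0,1]$. Then
\[
\E|X_t-X_t^*|\le2\epsilon+\sum_{|s-t|\le L}\p([B_s]_N\ne[B_s^*]_N),
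\]
and (iv) follows from Claim 3. \hfill$\square$

\begin{proof}[Proof of Corollary \ref{finite}]
If $X$ takes finitely many values and has entropy rate $h$, then $I(\F_0;X_1^n)=H(X_1^n)-nh=o(n)$. So (iii) reduces to the Bernoulli property, which is invariant under time reversal. The last assertion follows from Theorem \ref{orn}(c).
\end{proof}

\section{Appendix}
\subsection{Transport inequalities}
\begin{proof}[Proof of (\ref{disc})]
Let $Y=(X_{i_1},\dots,X_{i_l})$, and cut $[0,1]$ into $N$ intervals of equal length. Define $Y'$ by replacing the first $u$ coordinates of $Y$ by $1/2$ and each of the others by the midpoint of its interval. Then $|Y-Y'|_l\le u/2+l/(2N)$, so that $\tau(\F_0,Y)\le u+l/N+\tau(\F_0,Y')$.

The vector $Y'$ takes at most $N^l$ values and is a function of $(X_i)_{i\ge i_1+u}$. A $1$-Lipschitz function oscillates by at most $l$ on $[0,1]^l$. Hence
\[
\tau(\F_0,Y')\le\frac l2\sum_y\E\big|\p(Y'=y|\F_0)-\p(Y'=y)\big|\le lN^l\alpha_{i_1+u}.\qedhere
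\]
\end{proof}

The next lemma is the usual volume bound of rate distortion theory.

\begin{lemma}\label{far}
(a) If $L$ is uniform on $[0,1]^r$ and $A\subset\R^r$ is finite and nonempty, then
\[
\E\min_{y\in A}|L-y|_r\ge\frac r{2e|A|^{1/r}}.
\]
(b) If $\eta$ is uniform on $\Fq^l$ and $A\subset\Fq^l$ has $q^{l-R}$ points, then, for $0<z<1$,
\[
\E\min_{y\in A}\|\eta-y\|_0\ge\frac{R\log q-qzl}{\log(1/z)}.
\]
\end{lemma}

\begin{proof}
Let $D$ be the minimum under consideration. In case (a), Jensen's inequality gives
\[
e^{-\lambda\E D}\le\sum_{y\in A}\E e^{-\lambda|L-y|_r}\le|A|(2/\lambda)^r,
\]
and we take $\lambda=2e|A|^{1/r}$. In case (b), it gives
\[
z^{\E D}\le\sum_{y\in A}\E z^{\|\eta-y\|_0}=q^{-R}(1+(q-1)z)^l\le q^{-R}e^{qzl}.\qedhere
\]
\end{proof}

\subsection{Results from Ornstein's theory}
The following statements are used only for Theorem \ref{char} and its consequences. We refer to Ornstein \cite{Or74}, and to Shields \cite[Chapter IV]{Sh96} for the form of the very weak Bernoulli condition in (a).

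\begin{theo}[Ornstein]\label{orn}
(a) Let $\xi$ be a finite valued stationary process. Assume that, for every $\epsilon>0$, there are $n$ and a copy $(\xi_1^*,\dots,\xi_n^*)$ of $\xi_1^n$, independent of $(\xi_t)_{t\le0}$, such that $\sum_{t=1}^n\p(\xi_t\ne\xi_t^*)\le\epsilon n$. Then $\xi$ is Bernoulli.

(b) A stationary process generated by an increasing sequence of Bernoulli factors is Bernoulli, possibly with infinite entropy.

(c) A factor of an i.i.d.\ sequence is Bernoulli.
\end{theo}

\end{document}
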